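# The Price of Independence in Security Games with Costly Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a security game with costly resources, a defender buys resources and assigns them at random to schedules, so that each of $n$ targets is defended with a prescribed probability. An optimal solution may correlate the assignments, whereas the logarithmic approximation algorithm of Bhattacharya, Conitzer and Munagala assigns the resources independently. We determine how close independent solutions can come to the optimum, regardless of running time. With one resource type, the worst-case cost ratio is $\sqrt{\pi\ln n}+o(1)$. With arbitrary types, it is larger by at most $1+o(1)$. The lower bound is unconditional, and its leading term persists when the resources share $o(\sqrt{\log n})$ random bits. If they share a signal with $m$ values, where $2\le m\le n$, the worst-case ratio is $\Theta(\min\{\sqrt{\log n},\log_m n\})$.

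## 1 Introduction

In the security games of Kiekintveld *et al.* [8], a defender commits to a random assignment of resources to schedules, and each schedule protects a set of targets. Bhattacharya, Conitzer and Munagala [4] introduced a version in which the resources must first be bought. Every target comes with a probability with which it must be defended, and the defender seeks the cheapest purchase that can meet these requirements. For $n$ targets and a set $\mathcal S$ of schedules, they gave an $O(\log n+\log|\mathcal S|)$ approximation algorithm, and they announced an improvement to $O(\log n)$.

They point out that an optimal solution may correlate the assignments of different resources. Their algorithm, however, uses no correlation. Some of its resources are assigned deterministically, and the others randomize independently. Such a solution is convenient, because no daily plan has to be communicated to the resources. This raises a question that the hardness of Set Cover does not answer. *With unlimited computation, how much must the defender overpay for resources that act independently?*

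The loss from missing correlation has mostly been studied for a fixed set of resources, and measured in utility. Jiang *et al.* [7] show that it can be very large in security games, and Basilico *et al.* [3] study it in general team games. The correlation gap bound of Agrawal *et al.* [1] shows that independent sampling retains a $1-1/e$ fraction of a monotone submodular objective, such as the coverage of a target. These results do not give the cost of meeting every requirement in full when some requirements are close to 1. For that cost, we know of no earlier upper bound better than logarithmic, and of no superconstant lower bound.

**Our Results and Techniques.** We call the worst-case ratio between the best independent solution and the best solution the *price of independence*. For one resource type, we show that it equals
$$\sqrt{\pi\ln n}+o(1).$$
For arbitrary types, it lies between $\sqrt{\pi\ln n}-o(1)$ and $\sqrt{\pi\ln n}+1+o(1)$.

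Section 3 proves the upper bound (Theorem 1). We sample a sequence of assignments from an optimal solution. For each resource, we let one copy follow the $j$-th sample with probability about $1-n^{-1/j^2}$. These probabilities sum to about $\sqrt{\pi\ln n}$, and they can be packed into copies with almost no waste. This replaces the two classes of resources in [4] by a gradual passage from deterministic to diffuse behavior. The bound remains true when $n$ is replaced by a bound on the size of a schedule (Corollary 1). If the resources share a signal with $m\ge2$ values, a factor of $\lceil\log_m n\rceil+5$ suffices (Theorem 2).

Section 4 proves the lower bound (Theorem 3). The instance is a variant of the random partition systems used by Feige [5]. Each partition misses some targets, and the rate at which a target is missed ranges over many scales. A single instance with one resource type gives a ratio of at least
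$$\int_0^{\log_m n}\bigl(1-n^{-1/u^2}\bigr)\,du-o(1)$$
for every $1\le m\le n^{1/3}$. For $m=1$ the upper limit is infinite, and the integral is $\sqrt{\pi\ln n}$.

The proofs use three standard ideas: sparsifying a mixed strategy by sampling [2, 9], hitting all likely events of a small family by a random sample [6], and repairing the constraints that a random solution violates [10].

**Remark.** Our upper bounds transform a given solution. They are not polynomial-time approximation algorithms, since the problem contains Set Cover [4].

## 2 Notations and Preliminaries

We use the model of [4]. An instance has targets $\mathcal T$, schedules $\mathcal S$ and resource types $\Theta$. Schedule $s$ defends the targets in $T(s)$. Any number of resources of type $\theta$ can be bought, at cost $c(\theta)$ each. Such a resource either takes one schedule from $S(\theta)\subseteq\mathcal S$ or stays idle. A *roster* makes this choice for every purchased resource. A *solution* consists of a set $\mathcal R$ of resources and a distribution over its rosters, under which each target $t$ is defended with probability at least $q_t$. We assume that a solution exists, and write $\mathrm{OPT}$ for the minimum cost.

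**Definition 1.** *A solution* uses $m$ signals *if its distribution is a mixture of at most $m$ product distributions. That is, the resources observe a common random variable with at most $m$ values, and then act independently. The minimum cost of such a solution is $\mathrm{OPT}_m$. A solution with $m=1$ is* independent.

For example, take one type of unit cost, three targets with $q_t=2/3$, and the three singleton schedules. Two resources suffice, as they can defend a uniformly random pair of targets. Two independent resources do not suffice. They could never be idle or collide, so their supports would be disjoint. One of them would then stay at a single target, and the other could not serve the remaining two. Thus $\mathrm{OPT}=2$ and $\mathrm{OPT}_1=3$.

The *level* of target $t$ is $L_t=-\ln(1-q_t)\in[0,\infty]$. The target may be left undefended with probability at most $e^{-L_t}$. Fix an optimal solution, and let $y_{rt}$ be the probability that its resource $r$ defends $t$. Then $\sum_r y_{rt}\ge q_t$. A *marginal copy* of this solution contains one new copy of every $r\in\mathcal R$. Each of these draws its schedule from the marginal distribution of $r$, independently of all other resources.

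**Fact 1.** *Any $a$ marginal copies leave $t$ undefended with probability at most $e^{-aq_t}$. Moreover, $(L_t+1)q_t\ge L_t$.*

The first claim follows from $1-y\le e^{-y}$, and the second from $e^L\ge1+L$. We also use two identities, valid for $w\in[0,\infty]$ and $N>0$:
$$1-e^{-w}=\int_0^\infty\min(w,\tau)\,e^{-\tau}d\tau,\qquad \int_0^\infty 2\sqrt{\tau N}\,e^{-\tau}d\tau=\sqrt{\pi N}.\tag{1}$$
Since $\int_0^\infty\min(N/u^2,\tau)\,du=2\sqrt{\tau N}$, they imply
$$\int_0^\infty\bigl(1-e^{-N/u^2}\bigr)\,du=\sqrt{\pi N}.\tag{2}$$
We write $x^+=\max(x,0)$ and set $\infty\cdot0=0$. The parameter $N$ below is always larger than a suitable absolute constant.

## 3 Upper Bounds

### 3.1 Independent Resources

Define
$$w_1=\infty,\qquad w_j=\frac{N}{j(j-1)}\ \ (j\ge2),\qquad p_j=1-e^{-w_j},\qquad \Phi=\sum_{j\ge1}p_j .$$
For every integer $g\ge1$ we have $\sum_{j>g}w_j=N/g$. Also, $p_j\ge w_j-w_j^2/2$ and $w_j^2\le\frac{N^2}{3}\bigl((j-1)^{-3}-j^{-3}\bigr)$ for $j\ge2$. Therefore
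$$\sum_{j>g}p_j\ \ge\ \frac Ng-\frac{N^2}{6g^3}.\tag{3}$$

**Lemma 1.** $\sqrt{\pi N}\le\Phi\le\sqrt{\pi N}+2/\sqrt N$.

*Proof.* For $\tau>0$, the sum $\sum_j\min(w_j,\tau)$ is the minimum of $\tau u+N/u$ over integers $u\ge1$. With $x=\sqrt{N/\tau}$, we have $\tau u+N/u=2\sqrt{\tau N}+\tau(u-x)^2/u$. The last term is nonnegative, and for $u=\lceil x\rceil$ it is at most $\tau^{3/2}/\sqrt N$. Now apply (1) and $\int_0^\infty\tau^{3/2}e^{-\tau}d\tau<2$. □

The next lemma is the reason for our choice of weights.

**Lemma 2.** *Let $6\le L<\infty$. Let $X_1,X_2,\dots$ be independent $\{0,1\}$-valued variables with $\Pr[X_j=0]\le e^{-L}$, and let $W=\sum_jw_jX_j$. Then $\Pr[W\le L-6/L]\le e^{3-N}$.*

*Proof.* Put $y=L-6/L$, $x=N/y$, $\beta=Lx^2/N$ and $a_j=\beta w_j$. Let $u\ge1$ be the integer with $u(u-1)\le x^2<u(u+1)$. Then $u\le x+1$.

We have $\mathbb E\,e^{-a_jX_j}\le e^{-L}+(1-e^{-L})e^{-a_j}$. For $j\le u$, we bound the right side by $e^{-L}(1+e^{L-a_j})$. For $j>u$, we write it as $e^{-a_j}\bigl(1+e^{-L}(e^{a_j}-1)\bigr)$. Since $\sum_{j>u}a_j=Lx^2/u$, this gives
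$$\mathbb E\,e^{-\beta W}\le\exp(-Lu-Lx^2/u+E)\le\exp(-2Lx+E),$$
where
$$E=\sum_{2\le j\le u}e^{L-a_j}+\sum_{j>u}e^{-L}(e^{a_j}-1).$$
We split $E$ into three ranges, and use $\sum_{i\ge0}e^{-ci}\le1+1/c$ in the first two.

- For $2\le j\le u$, we have $a_j\ge Lu/j\ge L+L(u-j)/u$. These terms sum to at most $1+u/L$.
- For $u<j\le2u$, we have $a_j\le Lu/(j-1)\le L-L(j-1-u)/(2u)$. These terms sum to at most $1+2u/L$.
- For $j>2u$, we have $a_j\le L/2$, so the $j$-th term is at most $a_je^{-L/2}$. Since $\sum_{j>2u}a_j=Lx^2/(2u)\le Lu$, these terms sum to at most $uLe^{-L/2}\le3u/L$.

Hence $E\le2+6u/L\le3+6x/L$. As $\beta y=Lx$, Markov's inequality gives
$$\Pr[W\le y]\le\exp(Lx-2Lx+3+6x/L)=e^{3-xy}=e^{3-N}.\qquad\square$$

One resource can follow several rosters, provided that their probabilities sum to at most 1. We therefore need to pack the numbers $p_j$ into unit bins. Let
$$J=\lceil N^{3/4}\rceil,\qquad B=\lfloor\Phi\rfloor-4,\qquad \Delta=\Phi+13N^{-1/4}-B\ \ge 4 .$$

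**Lemma 3.** *The set $\{1,\dots,J\}$ can be partitioned into $B$ bins, each with $\sum p_j\le1$.*

*Proof.* Give each of the first $B$ indices its own bin, and insert the others in increasing order. Consider index $j$, where $B<j\le J$. Put $g=j-1$ and $v=N/g^2$. By Lemma 1, $B\ge\sqrt N$, so $v\le1$ and $p_j\le1-e^{-v}\le v-v^2/3$.

Since $B\ge\Phi-5$, inequality (3) shows that the total free space is at least $g(v-v^2/6)-5$. This exceeds $Bp_j$ by at least
$$\tfrac56(g-B)v+\tfrac16Bv^2-5 .$$
If $g\ge2B$, the first term is at least $5N/(12g)\ge 5N^{1/4}/12$. If $g<2B$, the second term is at least $N^2/(96B^3)$, which has order $\sqrt N$. In both cases the expression is positive, so some bin has room for $p_j$. □

Figure 1 describes the construction. The rosters drawn in Step 1 are fixed once and for all, so the resulting strategy is independent.

> 1. Draw rosters $\sigma_1,\dots,\sigma_J$ independently from an optimal solution with resource set $\mathcal R$.
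> 2. Take the bins of Lemma 3. Let $\gamma_b=1-\sum_{j\in b}p_j$ be the free space of bin $b$.
> 3. For every $r\in\mathcal R$ and every bin $b$, buy a copy of $r$. For each $j\in b$, it acts as $r$ does in $\sigma_j$ with probability $p_j$. With probability $\gamma_b$, it draws from the marginal distribution of $r$.
> 4. If there are several types, add $\lceil\Delta\rceil$ marginal copies. If there is one type, add $\lfloor\Delta|\mathcal R|\rfloor$ resources instead. Each of these picks $r\in\mathcal R$ uniformly at random and draws from the marginal distribution of $r$.

**Fig. 1.** Removing the correlation from a solution.

**Lemma 4.** *The purchase in Figure 1 costs at most $\lceil\Phi+13N^{-1/4}\rceil\cdot\mathrm{OPT}$. With one type, the ceiling can be omitted. Every target of level at most $N^{1/4}/2$ has its requirement met. For any other target, the requirement fails with probability at most $e^{3-N}$ over Step 1.*

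*Proof.* The cost bounds follow from the definition of $\Delta$. Fix a target $t$, and write $q=q_t$ and $L=L_t$. Let $X_j$ indicate that $\sigma_j$ defends $t$, and put $D=\sum_b\gamma_b=B-\sum_{j\le J}p_j$. Apply the inequality $1-\sum a_i\le\prod(1-a_i)$ to each resource of Step 3. It shows that these resources leave $t$ undefended with probability at most
$$\exp\Bigl(-\sum_{j\le J}w_jX_j-Dq\Bigr).\tag{4}$$
By (3), $D\ge N^{1/4}-6$. If $L\le N^{1/4}/2$, then $D\ge L+1$, and Fact 1 gives $Dq\ge L$. If $L=\infty$, then $X_1=1$ and (4) is zero.

Now let $N^{1/4}/2<L<\infty$, so that $L\ge6$ and $q\ge2/3$. We claim that Step 4 multiplies (4) by at most $e^{-\Delta q}$. For several types this is Fact 1. For one type, put $k=|\mathcal R|$. Each added resource defends $t$ with probability at least $q/k$, and
$$-\lfloor\Delta k\rfloor\ln\Bigl(1-\frac qk\Bigr)\ \ge\ q\Bigl(\Delta-\frac1k\Bigr)\Bigl(1+\frac q{2k}\Bigr)\ \ge\ \Delta q .$$
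The last step uses $(\Delta-1/k)q/2\ge1$. This proves the claim.

We have $D+\Delta=\sum_{j>J}p_j+13N^{-1/4}$ and $1-q\le\exp(-N^{1/4}/2)$. Hence (3) gives
$$(D+\Delta)q\ \ge\ N/J+12N^{-1/4}\ \ge\ \sum_{j>J}w_j+6/L .$$
Set $X_j=1$ for $j>J$, and let $W=\sum_jw_jX_j$. Then $t$ is undefended with probability at most $\exp(-W-6/L)$. By Lemma 2, this exceeds $e^{-L}$ with probability at most $e^{3-N}$. □

**Theorem 1.** *Every instance with at most $n$ targets satisfies*
$$\mathrm{OPT}_1\le\Bigl\lceil\sqrt{\pi\ln n}+O\bigl((\ln n)^{-1/4}\bigr)\Bigr\rceil\cdot\mathrm{OPT}$$
*as $n\to\infty$. With one resource type, the ceiling can be omitted.*

*Proof.* Take $N=\ln n+4$. By Lemma 4 and a union bound, all requirements are met with probability at least $1-1/e$. Lemma 1 bounds the cost. □

**Corollary 1.** *Suppose that every schedule defends at most $d$ targets. Then, for any number of targets, $\mathrm{OPT}_1\le(\sqrt{\pi\ln d}+1+o(1))\,\mathrm{OPT}$ as $d\to\infty$. With one resource type, the term $1$ can be omitted.*

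*Proof.* Take $N=\ln d+\ln\ln d+4$. Let $c_t$ be the least cost of a resource that can defend $t$. Whenever the requirement of $t$ fails, buy such a resource and let it defend $t$ deterministically. We have
$$\sum_tq_tc_t\le\sum_t\sum_{r\in\mathcal R}c(\theta_r)\,y_{rt}\le d\cdot\mathrm{OPT},$$
where $\theta_r$ is the type of $r$. Only targets with $q_t\ge2/3$ can fail, each with probability at most $1/(e\,d\ln d)$. The expected extra cost is therefore at most $\mathrm{OPT}/\ln d$. □

### 3.2 Resources with a Shared Signal

**Theorem 2.** *For $m,n\ge2$, every instance with at most $n$ targets satisfies $\mathrm{OPT}_m\le(\lceil\log_m n\rceil+5)\,\mathrm{OPT}$.*

*Proof.* By Fact 1, three marginal copies serve all targets of level at most 2. Put $x=\log_m n$ and $H=\lceil x\rceil+2$, and buy $H$ further copies of $\mathcal R$. For each of $m$ equally likely signal values, sample $H$ rosters independently from the optimal solution. On seeing that value, the $H$ copies follow these rosters. Targets of infinite level are then always defended.

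Consider a target of level $2<L<\infty$, and put $\delta=e^{-L}$. Its requirement can fail only if at least $s=\lfloor m\delta\rfloor+1$ signal values leave it undefended. This has probability at most
$$\binom ms\delta^{Hs}\le\bigl(e\delta^{H-1}\bigr)^s\le e^{-1}e^{-xsL}.$$
We claim that $sL\ge\ln m$. This is clear if $L\ge\ln m$. Otherwise it follows from $s>m\delta\ge1+\ln m-L$ and $L>1$. The failure probability is thus at most $1/(en)$, and a union bound completes the proof. □

## 4 Lower Bound

Throughout this section $n$ is large, and
$$N=\ln n,\qquad \Lambda=N-31\ln N,\qquad k=\lceil N^6\rceil,\qquad M=\lfloor n/k\rfloor .$$

### 4.1 The Instance

There is one resource type. It has unit cost and can take any schedule. The schedules are the pairs $(i,a)\in[M]\times[k]$, and those with first coordinate $i$ form *block* $i$. A *label vector* is an element $z\in\{0,1,\dots,k\}^M$. Schedule $(i,a)$ *defends* $z$ if $z_i=a$. Thus $z_i=0$ means that no schedule of block $i$ defends $z$.

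Let $\mathcal L$ be the set of multiples of $1/N$ in $[2/N,\Lambda]$. For $\ell\in\mathcal L$, let $\mu_\ell$ be the distribution on label vectors whose coordinates are independent, equal to 0 with probability $e^{-\ell}$, and otherwise uniform in $[k]$. We create $\lfloor n/N^2\rfloor$ targets of *class* $\ell$. Each such target $t$ has an independent label vector $z^t\sim\mu_\ell$, is defended by the schedules that defend $z^t$, and has requirement
$$q_t=1-e^{-\ell+1/N}.$$
There are at most $n$ targets and at most $n$ schedules.

The defender chooses her strategy after seeing the targets, so the sample must work against all strategies at once. For this purpose we use a small family of functions, which will approximate the probability of being undefended.

**Definition 2.** *Let $\varepsilon=N^{-9}$ and $Q=\lceil2N^{19}\rceil$. Take at most $kN$ lists, each with $Q$ entries from $\mathcal S\cup\{\mathrm{idle}\}$. Let $\tilde Y_r(z)$ be the fraction of entries in list $r$ that defend $z$. The associated* test function *is*
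$$g(z)=\prod_r\bigl(1-\varepsilon-\tilde Y_r(z)\bigr)^+ .$$

**Lemma 5.** *With positive probability, the instance has both of the following properties.*

1. $\mathrm{OPT}\le k$.
2. *For every test function $g$, every $\ell\in\mathcal L$, and every real $y$ with $\mu_\ell\{g>y\}>e^{-\Lambda}$, some target $t$ of class $\ell$ has $g(z^t)>y$.*

*Proof.* Let $k$ resources occupy all the schedules of a uniformly random block. A target of class $\ell$ has its requirement met if it has at most $e^{1/N}Me^{-\ell}$ zero labels. The expected number of zero labels is $Me^{-\ell}\ge N^{24}$. By the Chernoff bound, the first property fails with probability at most $n\exp(-N^{22}/3)$.

There are at most $(kN+1)(n+1)^{kNQ}\le\exp(N^{28})$ test functions. For fixed $g$ and $\ell$, the events $\{g>y\}$ form a finite chain. It suffices to hit the smallest one whose probability exceeds $e^{-\Lambda}$. All targets of class $\ell$ miss it with probability at most
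$$\exp\bigl(-\lfloor n/N^2\rfloor e^{-\Lambda}\bigr)\le\exp(-N^{29}/2).$$
A union bound over $g$ and $\ell$ completes the proof. □

We fix an instance with these two properties.

### 4.2 The Cost of a Solution with Few Signals

Fix a solution that uses $m$ signals and buys $R\le kN$ resources. Condition on its most likely signal value, so that the resources act independently. Let $\pi_r(i,a)$ be the probability that resource $r$ takes schedule $(i,a)$, and let $Y_r(z)$ be the probability that it defends $z$. Then $z$ is undefended with probability $f(z)=\prod_r(1-Y_r(z))$. The chosen signal value has probability at least $1/m$, and so
$$f(z^t)\le m\,e^{-\ell+1/N}\quad\text{for every target $t$ of class $\ell$.}\tag{5}$$

Let $V_i$ be the random fraction of the schedules in block $i$ that are occupied. Put $P_i=\mathbb E V_i$, and call $\omega_i=-\ln(1-P_i)\in[0,\infty]$ the *weight* of block $i$. Each resource occupies at most one schedule, so
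$$\sum_i\bigl(1-e^{-\omega_i}\bigr)=\sum_iP_i\le R/k\le N.\tag{6}$$

Call a set $I$ of blocks *admissible* if $|I|\ge2$ and $\omega_i\le\ln N$ for all $i\notin I$. For an admissible $I$, let $\Omega=\sum_{i\notin I}\omega_i$. Let $\nu$ be the distribution on label vectors that has $z_i=0$ for $i\in I$, and independent uniform labels in $[k]$ elsewhere. Our aim is to show that $\Omega$ is at least about $N/|I|-\ln m$.

**Lemma 6.** *For every admissible $I$, we have $\mathbb E_\nu f\ge(1-4/N)\,e^{-\Omega}$.*

*Proof.* For $i\notin I$, let $Z_i=(V_i-P_i)/(1-P_i)$. Averaging first over the label vector and then over the roster gives
$$\mathbb E_\nu f=\mathbb E\prod_{i\notin I}(1-V_i)=e^{-\Omega}\,\mathbb E\prod_{i\notin I}(1-Z_i).$$
Two distinct schedules $s,s'$ are both unoccupied with probability
$$\prod_r\bigl(1-\pi_r(s)-\pi_r(s')\bigr)\le\prod_r\bigl(1-\pi_r(s)\bigr)\bigl(1-\pi_r(s')\bigr).$$
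So the occupancy indicators have nonpositive covariances. In particular $\operatorname{Var}V_i\le P_i/k$. Since $1-P_i\ge1/N$ for $i\notin I$, inequality (6) yields
$$\mathbb E\Bigl(\sum Z_i\Bigr)^2\le\sum\mathbb EZ_i^2\le N^3/k\le N^{-3}.$$
By Markov's inequality, with probability at least $1-2/N$ we have both $\sum Z_i\le1/N$ and $\sum Z_i^2\le1/N$. On this event all $|Z_i|\le1/2$, and therefore
$$\prod(1-Z_i)\ge\exp\Bigl(-\sum Z_i-\sum Z_i^2\Bigr)\ge1-2/N.$$
The product is always nonnegative, so the lemma follows. □

**Lemma 7.** *Let $I$ be admissible, with $\Omega\le N$. There is a test function $g$ such that $g(z^t)\le f(z^t)$ for every target $t$, and $\mathbb E_\nu g\ge(1-6/N)\,e^{-\Omega}$.*

*Proof.* For each resource, form a list of $Q$ independent samples from its distribution. Call $z$ *bad* if $|\tilde Y_r(z)-Y_r(z)|>\varepsilon$ for some $r$. By Hoeffding's inequality, a fixed $z$ is bad with probability at most $2Re^{-2Q\varepsilon^2}\le2Rn^{-4}$. By a union bound and Markov's inequality, we can fix lists for which no $z^t$ is bad and the bad vectors have $\nu$-measure at most $n^{-2}$. Let $g$ be their test function.

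Put $f_{-r}=\prod_{r'\ne r}(1-Y_{r'})$. If $z$ is not bad, then each factor of $g(z)$ is at most the corresponding factor of $f(z)$, and differs from it by at most $2\varepsilon$. Replacing the factors one at a time gives
$$f(z)\ \ge\ g(z)\ \ge\ f(z)-2\varepsilon\sum_rf_{-r}(z).\tag{7}$$
For $z$ in the support of $\nu$, we have
$$f_{-r}(z)\le\prod_{i\notin I}\ \prod_{r'\ne r}\bigl(1-\pi_{r'}(i,z_i)\bigr).$$
The inner product is the probability that no resource other than $r$ takes $(i,z_i)$. It exceeds the probability that this schedule is unoccupied by at most $\pi_r(i,z_i)$. Averaging over the independent labels, and using $1-P_i\ge1/N$, we obtain
$$\mathbb E_\nu f_{-r}\le\prod_{i\notin I}\Bigl(1-P_i+\frac1k\sum_a\pi_r(i,a)\Bigr)\le e^{-\Omega}e^{N/k}\le2e^{-\Omega}.$$
Hence (7) gives $\mathbb E_\nu g\ge\mathbb E_\nu f-4\varepsilon Re^{-\Omega}-n^{-2}$. Each subtracted term is at most $e^{-\Omega}/N$. Now apply Lemma 6. □

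The next lemma is where all the classes of targets are used. Put $N'=\Lambda-2$ and $\lambda=\ln m$.

**Lemma 8.** *Every admissible set $I$ of size $j$ satisfies*
$$\sum_{i\notin I}\omega_i\ \ge\ \frac{N'}{j}-\lambda-\frac9N .$$

*Proof.* We may assume $\Omega\le N$. Take $g$ from Lemma 7. By (5), no target of class $\ell$ has $g(z^t)>me^{-\ell+1/N}$. Lemma 5 therefore gives
$$\mu_\ell\{g>me^{-\ell+1/N}\}\le e^{-\Lambda}\qquad\text{for all }\ell\in\mathcal L .$$
Under $\mu_\ell$, the labels in $I$ are all zero with probability $e^{-j\ell}$. Given this event, $z$ can be generated by sampling from $\nu$ and then changing some labels to zero. Such changes cannot decrease $g$. It follows that $\nu\{g>me^{-\ell+1/N}\}\le e^{j\ell-\Lambda}$ for all $\ell\in\mathcal L$.

We deduce that
$$\nu\{g>me^{-\ell+2/N}\}\le e^{j\ell-\Lambda}\qquad\text{for all real }\ell .$$
Indeed, for $\ell<2/N$ the event is empty, and for $\ell>\Lambda$ the bound exceeds 1. In the remaining case, round $\ell$ down to an element of $\mathcal L$.

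Put $y_0=me^{2/N-\Lambda/j}$. The last display says that $\nu\{g>y\}\le(y_0/y)^j$ for all $y>0$. Since $j\ge2$,
$$(1-6/N)\,e^{-\Omega}\le\mathbb E_\nu g\le y_0+\int_{y_0}^\infty(y_0/y)^j\,dy=y_0\Bigl(1+\frac1{j-1}\Bigr)\le y_0e^{2/j}.$$
Take logarithms and use $\ln(1-6/N)\ge-7/N$. □

**Theorem 3.** *For every sufficiently large $n$, there is an instance with one resource type, at most $n$ targets and at most $n$ schedules, such that for all $1\le m\le n^{1/3}$,*
$$\frac{\mathrm{OPT}_m}{\mathrm{OPT}}\ \ge\ \int_0^{\log_m n}\bigl(1-n^{-1/u^2}\bigr)\,du\ -\ O\Bigl(\frac{\ln\ln n}{\sqrt{\ln n}}\Bigr).$$
*Here $\log_1n=\infty$. In particular, $\mathrm{OPT}_1/\mathrm{OPT}\ge\sqrt{\pi\ln n}-o(1)$.*

*Proof.* Use the instance of Section 4.1. Since $\mathrm{OPT}\le k$, it suffices to bound $R/k$ for a solution with $m$ signals and $R$ resources. By (2), the integral is at most $\sqrt{\pi N}$, so we may assume $R\le kN$. Define
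$$F(\tau)=\sum_i\min(\omega_i,\tau),\qquad G(\tau)=\int_0^{N'/\lambda}\min(N'/u^2,\tau)\,du\ \le\ 2\sqrt{\tau N},$$
where $N'/0=\infty$.

We claim that $F(\tau)\ge G(\tau)-9/N$ for $0<\tau\le\ln N$. Let $I=\{i:\omega_i>\tau\}$ and $j=|I|$. If $j\ge2$, then $I$ is admissible. Lemma 8 and the nonnegativity of the weights give
$$F(\tau)\ \ge\ \tau j+(N'/j-\lambda)^+-9/N\ \ge\ G(\tau)-9/N .$$
For the last step, bound the integrand of $G$ by $\tau$ when $u\le j$, and by $N'/u^2$ when $u>j$. If $j<2$, enlarge $I$ to an admissible set of size 2. Since $\lambda\le N/3$, Lemma 8 gives
$$F(\tau)\ge N'/2-N/3-9/N\ge2\sqrt{N\ln N}\ge G(\tau).$$
This proves the claim.

The range $\tau>\ln N$ contributes $O(\sqrt{\ln N/N})$ to $\int_0^\infty G(\tau)e^{-\tau}d\tau$. By (6), the claim, and two applications of (1),
$$\frac Rk\ \ge\ \int_0^\infty F(\tau)e^{-\tau}d\tau\ \ge\ \int_0^{N'/\lambda}\bigl(1-e^{-N'/u^2}\bigr)du-O\bigl(\sqrt{\ln N/N}\bigr).$$
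Finally, substitute $u=(N'/N)v$. The last integral is at least
$$\frac{N'}N\int_0^{N/\lambda}\bigl(1-e^{-N/v^2}\bigr)\,dv .$$
Since $N'/N=1-O(\ln N/N)$, identity (2) shows that the factor $N'/N$ costs an additive $O(\ln N/\sqrt N)$. □

**Corollary 2.** *Let $\rho(n,m)$ be the supremum of $\mathrm{OPT}_m/\mathrm{OPT}$ over instances with at most $n$ targets and $\mathrm{OPT}>0$. As $n\to\infty$:*

1. *We have $\sqrt{\pi\ln n}-o(1)\le\rho(n,1)\le\sqrt{\pi\ln n}+1+o(1)$. Over instances with one type, the supremum is $\sqrt{\pi\ln n}+o(1)$.*
2. *If $\ln m=o(\sqrt{\ln n})$, then $\rho(n,m)=(1+o(1))\sqrt{\pi\ln n}$.*
3. *If $\ln m/\sqrt{\ln n}\to\infty$ and $m=n^{o(1)}$, then $\rho(n,m)=(1+o(1))\log_m n$.*
4. *For $2\le m\le n$, we have $\rho(n,m)=\Theta(\min\{\sqrt{\ln n},\log_m n\})$.*

*Proof.* The upper bounds follow from Theorems 1 and 2 and $\mathrm{OPT}_m\le\mathrm{OPT}_1$. Put $x=\log_m n$. By (2), the integral in Theorem 3 is at least
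$$\sqrt{\pi N}-\int_x^\infty Nu^{-2}du=\sqrt{\pi N}-\ln m.$$
This gives parts 1 and 2. The integrand is decreasing, so the integral is also at least $x'(1-e^{-N/x'^2})$ for every $0<x'\le x$. Taking $x'=x$ gives part 3. Taking $x'=\min(x,\sqrt N)$ gives part 4 for $m\le n^{1/3}$. For larger $m$, we have $x<3$, and $\rho\ge1$ suffices. □

## 5 Conclusion

An algorithm that assigns resources independently, as the algorithm of [4] does, cannot guarantee a ratio below $\sqrt{\pi\ln n}-o(1)$, whatever its running time. For one resource type, independent solutions within $o(1)$ of this ratio always exist. Shared randomness can improve the leading term only once the number of shared bits reaches the order of $\sqrt{\log n}$.

Two questions remain. We do not know whether the additive 1 in the upper bound for several types is necessary. We also do not know the leading constant of $\rho(n,m)$ when $\ln m$ is proportional to $\sqrt{\ln n}$.
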